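# A short proof of the limit theorem for logistic regression estimates of Gibbs point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong consistency, central limit theorem and covariance estimation result of Baddeley, Coeurjolly, Rubak and Waagepetersen for their logistic regression estimate. The setting is theirs: identifiable log-linear models for stationary, locally stable marked Gibbs processes of finite range, with Poisson, binomial or stratified dummy points. Normality follows from one integration by parts and the ergodic theorem, and no central limit theorem for dependent variables is quoted. If the dummy point covariance is positive-definite, the studentized estimate is asymptotically standard normal, also under phase transition. Two examples show that the original statement has to be amended. Without ergodicity the limiting covariance can be random, and with a hard core the covariance estimate can need an extra term. We prove the amended statement under the original assumptions.

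*Keywords:* central limit theorem, Georgii-Nguyen-Zessin formula, hard core, logistic regression, phase transition, Stein's method.

## 1 Introduction

Baddeley, Coeurjolly, Rubak and Waagepetersen (2013), henceforth BCRW, fit a Gibbs point process by a logistic regression that separates the data points from random dummy points. Their Theorem 4.3 asserts that the estimate is strongly consistent and asymptotically normal, and that its covariance can be estimated consistently. All our references to BCRW concern the research report and not the later journal article (Baddeley et al., 2014).

The hard part is the normality of the score, because no mixing condition is available. BCRW obtain it from Coeurjolly et al. (2012). That approach cuts the window into cells and applies a central limit theorem for conditionally centred lattice fields (Guyon and Künsch, 1992; Jensen and Künsch, 1994; Comets and Janžura, 1998; Coeurjolly and Lavancier, 2013). BCRW also import the form and estimation of the covariance (Coeurjolly and Rubak, 2013), two theorems on minimum contrast estimation, a moment bound and the ergodic decomposition of Gibbs measures. Coeurjolly and Lavancier (2017) treat infinite range interactions, without dummy points, through a further theorem on lattice fields. Recent limit theorems for general Gibbs functionals, such as those of Hirsch et al. (2026), concern regimes in which the Gibbs measure is unique.

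The proof given here uses none of these results. The Georgii-Nguyen-Zessin (GNZ) formula expresses $\mathrm E[T\varphi(T)]$, where $T$ is the data part of the score, through the change in $T$ caused by adding one point. This change is a local function of the pattern, so its spatial averages converge by the ergodic theorem. The result is Stein's equation for the normal law, and the same calculation gives the variance. Consistency of the parameter estimate and of all the covariance estimates comes from one lemma on averages. Apart from textbook probability, only the spatial ergodic theorem is quoted in the proof.

The ingredients have clear precedents. The closest is Torrisi (2017), who combined this integration by parts with Stein's method, extending the Poisson case of Peccati et al. (2010). The Gaussian limits for Gibbs processes derived from his bounds, there and in Flimmel and Beneš (2018), let the interaction vanish. Here the interaction terms are averaged rather than bounded, and they become part of the variance. The idea that centring and ergodicity can replace mixing belongs to the lattice papers cited above, and a variance that is random through the invariant $\sigma$-field appears in Dedecker (1998). The characteristic function form of Stein's method is that of Tikhomirov (1980) and Bolthausen (1982). From BCRW we keep the splitting of the score and the treatment of the dummy points conditionally on the data.

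Sections 2 and 3 fix the notation and define the estimate. Section 4 states the theorem and compares it with the original. The conditions, the proof and two counterexamples are in Appendices A, B and C.

## 2 Background and notation

A marked point is $u=(\overline u,m)\in\mathbb R^d\times\mathbb M$. The measure $\mathrm du$ is the product of Lebesgue measure and a mark distribution $\mu$, and $\int_B$ means integration over $B\times\mathbb M$. For a locally finite configuration $x$, let $x_B$ be its part located in $B$ and $\#x_B$ the number of points in that part. We write $\mathcal B(\overline u,r)$ for a closed ball, $B\oplus r$ and $B\ominus r$ for dilation and erosion, and $0^M$ for the origin with a mark drawn from $\mu$. The effect of adding a point is
$$\Delta_uF(x)=F(x\cup u)-F(x).$$

The model for the Papangelou conditional intensity is
$$\lambda_\theta(u,x)=H(u,x)\,e^{\theta^\top t(u,x)},\qquad\theta\in\Theta\subset\mathbb R^p,$$
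with $H\ge0$. An omitted parameter means the true value $\theta^\star$. The Gibbs process $X$ satisfies the GNZ formula
$$\mathrm E\sum_{u\in X}f(u,X\setminus u)=\mathrm E\int f(u,X)\lambda(u,X)\,\mathrm du,\qquad f\ge0.\tag{2.1}$$
For $y=\{u_1,\dots,u_k\}$ put $\lambda_\theta(y,x)=\prod_i\lambda_\theta(u_i,x\cup\{u_1,\dots,u_{i-1}\})$. As for any Gibbs model, this does not depend on the order of the points. When the configuration is clear we write $f(u)$ for $f(u,x)$ and $\lambda\{u,v\}$ for $\lambda(\{u,v\},x)$.

## 3 The logistic regression estimating function

### 3.1 Dummy points

Let $W_n$ be cubes increasing to $\mathbb R^d$ and let $\rho>0$. Partition $\mathbb R^d$ into the cubic cells $C_k$ of volume $1/\rho$ centred at $\rho^{-1/d}k$, $k\in\mathbb Z^d$. Let $U_k$ and $U_k'$ have law $\rho\,\mathrm du$ on $C_k\times\mathbb M$, all independent of each other and of $X$. The dummy pattern $D_n$ is independent of $X$ and is of one of three kinds:

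- *Poisson:* the part in $W_n$ of a Poisson process with intensity measure $\rho\,\mathrm du$.
- *Binomial:* $\rho|W_n|$ independent points with law $\mathrm du/|W_n|$ on $W_n\times\mathbb M$. Any dependence between different $n$ is allowed.
- *Stratified:* the part in $W_n$ of $\{U_k:k\in\mathbb Z^d\}$.

### 3.2 Estimating function

Put
$$\pi_\theta=\frac{\lambda_\theta}{\lambda_\theta+\rho},\qquad w_\theta=(1-\pi_\theta)t,\qquad g_\theta=\lambda_\theta w_\theta=\rho\pi_\theta t.$$
The estimate $\widehat\theta$ maximizes
$$\mathsf{LRL}_n(\theta)=\sum_{u\in X_{W_n}}\log\pi_\theta(u,X\setminus u)+\sum_{u\in D_n}\log\{1-\pi_\theta(u,X)\}$$
over $\Theta$. Since $\nabla\pi_\theta=\pi_\theta(1-\pi_\theta)t$, the score and the normalized negative Hessian are
$$s_n(\theta)=\sum_{u\in X_{W_n}}w_\theta(u,X\setminus u)-\frac1\rho\sum_{u\in D_n}g_\theta(u,X),\tag{3.1}$$
$$J_n(\theta)=\frac1{|W_n|}\sum_{u\in X_{W_n}\cup D_n}\{\pi_\theta(1-\pi_\theta)tt^\top\}(u,X\setminus u).\tag{3.2}$$
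In particular $\mathsf{LRL}_n$ is concave.

## 4 Theoretical results for stationary models

Let $\mathbb G$ be the lattice $\rho^{-1/d}\mathbb Z^d$ for stratified dummy points, and $\mathbb R^d$ otherwise. Let $\mathcal I$ be the $\sigma$-field of events of $X$ that are invariant under translations by $\mathbb G$, and write $\mathrm E_{\mathcal I}=\mathrm E[\,\cdot\mid\mathcal I]$. For functions $f(u,x)$ and $h(u,v,x)$ define
$$\langle f\rangle=\rho\,\mathrm E_{\mathcal I}\int_{C_0}f(u,X)\,\mathrm du,\qquad
\langle h\rangle_2=\rho\,\mathrm E_{\mathcal I}\int_{C_0}\int h(u,v,X)\,\mathrm dv\,\mathrm du.$$
If $\mathcal I$ is trivial and $f$ is translation invariant, then $\langle f\rangle=\mathrm Ef(0^M,X)$.

The limiting matrices are $S=\langle\rho\pi tt^\top\rangle$ and $G_1=A_1+A_2+A_3$, where
$$\begin{aligned}
A_1&=\langle\lambda ww^\top\rangle,\\
A_2&=\big\langle w(u)w(v)^\top\big(\lambda(u)\lambda(v)-\lambda\{u,v\}\big)\big\rangle_2,\\
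A_3&=\big\langle\Delta_vw(u)\,\Delta_uw(v)^\top\lambda\{u,v\}\big\rangle_2,
\end{aligned}$$
together with
$$G_2=\frac1\rho\begin{cases}\langle gg^\top\rangle&\text{(Poisson)},\\ \langle gg^\top\rangle-\langle g\rangle\langle g\rangle^\top&\text{(binomial)},\\ \mathrm E_{\mathcal I}\operatorname{Var}[g(U_0,X)\mid X]&\text{(stratified)},\end{cases}$$
and $\Sigma=S^{-1}(G_1+G_2)S^{-1}$. Replacing $\mathrm E_{\mathcal I}$ by $\mathrm E$ throughout gives the deterministic matrices of BCRW, which we denote by $\overline S$, $\overline G_1$, $\overline G_2$ and $\overline\Sigma$.

In the following estimates every function is evaluated at $\widehat\theta$. Let
$$[f]_n=\frac1{|W_n|}\sum_{u\in X_{W_n}\cup D_n}\frac{f(u,X\setminus u)}{\lambda(u,X\setminus u)+\rho},$$
and define the kernels
$$\begin{aligned}
h_0&=g(u)g(v)^\top\,\mathbf 1(\lambda\{u,v\}=0),\\
h_2&=w(u)w(v)^\top\Big(\frac{\lambda(u)\lambda(v)}{\lambda\{u,v\}}-1\Big)\mathbf 1(\lambda\{u,v\}>0),\\
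h_3&=\Delta_vw(u)\,\Delta_uw(v)^\top.
\end{aligned}$$
Set $\widehat S=[\rho\pi tt^\top]_n$ and $\widehat G_1=\widehat A_0+\widehat A_1+\widehat A_2+\widehat A_3$, where $\widehat A_1=[\lambda ww^\top]_n$ and, for $i=2,3$,
$$\widehat A_0=\frac1{|W_n|}\int_{W_n}\int_{W_n}h_0(u,v,X)\,\mathrm du\,\mathrm dv,\qquad
\widehat A_i=\frac1{|W_n|}\sum_{u\ne v\in X_{W_n}}h_i(u,v,X\setminus\{u,v\}).$$
With $d_k=g(U_k,X)-g(U_k',X)$, set
$$\widehat G_2=\frac1\rho\begin{cases}[gg^\top]_n&\text{(Poisson)},\\ [1]_n[gg^\top]_n-[g]_n[g]_n^\top&\text{(binomial)},\\ (2\rho|W_n|)^{-1}\sum_{k:\,C_k\cap W_n\neq\emptyset}d_kd_k^\top&\text{(stratified)}.\end{cases}$$
Finally, $\widehat\Sigma=\widehat S^{-1}(\widehat G_1+\widehat G_2)\widehat S^{-1}$. These are the estimates (4.14)–(4.18) of BCRW, apart from the term $\widehat A_0$ and one misprint (Remarks 4.4 and 4.5).

**Theorem 4.1.** *Assume the conditions of Appendix A. For each of the three kinds of dummy points, the following hold as $n\to\infty$.*

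*(i) Almost surely, $S$ is positive-definite, $\widehat\theta$ exists and is unique for large $n$, and $\widehat\theta\to\theta^\star$.*

*(ii) $|W_n|^{1/2}(\widehat\theta-\theta^\star)\xrightarrow{d}\Sigma^{1/2}N$, where $N\sim\mathcal N(0,I_p)$ is independent of $X$.*

*(iii) Almost surely, $\widehat S\to S$, $\widehat G_1\to G_1$, $\widehat G_2\to G_2$ and $\widehat\Sigma\to\Sigma$.*

*(iv) If $\overline G_2$ is positive-definite, then so is $\Sigma$ almost surely, and*
$$|W_n|^{1/2}\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,I_p).$$

**Remark 4.2** (Relation to the original statement). The assumptions of BCRW imply ours, and their requirement that $\overline G_1$ be positive-definite is not needed. If $\mathcal I$ is trivial, then $\Sigma=\overline\Sigma$ and the limit in (ii) is their $\mathcal N(0,\overline\Sigma)$. If $H>0$, then $\widehat A_0=0$ and (iv) is their studentized limit, with no assumption on $\mathcal I$.

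**Remark 4.3** (Ergodicity). For non-ergodic processes BCRW argue only the studentized form of the limit. The unstudentized limit need not be Gaussian, as Example C.1 shows. By (ii) and (iii), the statement with a deterministic covariance holds exactly when $\Sigma=\overline\Sigma$ almost surely. For stratified dummy points the relevant notion is ergodicity under the lattice, which is used implicitly in (D.5) of BCRW. We do not claim that ergodicity under $\mathbb R^d$ alone makes the stratified $G_2$ constant.

**Remark 4.4** (Hard cores). A sum over observed pairs cannot see pairs that the model forbids, although such pairs contribute to $A_2$. The proof shows that the original estimate $\widehat A_1+\widehat A_2+\widehat A_3$ converges to $G_1-A_0$, where $A_0=\langle h_0\rangle_2$. It is therefore consistent exactly when $A_0=0$, and in that case $\widehat A_0$ may be dropped from the theorem. For the hard-core process $A_0>0$ (Example C.2).

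**Remark 4.5** (On the binomial estimate). Formula (4.17) of BCRW has $[\lambda g]_n$ where we have $[g]_n$. This is a misprint: $[\lambda g]_n$ tends to $\langle\lambda g\rangle$, and the Cauchy-Schwarz argument in their Remark 4.5 applies to $[g]_n$.

## References

A. Baddeley, J.-F. Coeurjolly, E. Rubak and R. Waagepetersen. A logistic regression estimating function for spatial Gibbs point processes. Research Report 02, Centre for Stochastic Geometry and Advanced Bioimaging, 2013.

A. Baddeley, J.-F. Coeurjolly, E. Rubak and R. Waagepetersen. Logistic regression for spatial Gibbs point processes. *Biometrika*, 101:377–392, 2014.

E. Bolthausen. On the central limit theorem for stationary mixing random fields. *Annals of Probability*, 10:1047–1050, 1982.

J.-F. Coeurjolly, D. Dereudre, R. Drouilhet and F. Lavancier. Takacs-Fiksel method for stationary marked Gibbs point processes. *Scandinavian Journal of Statistics*, 39:416–443, 2012.

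J.-F. Coeurjolly and F. Lavancier. Residuals and goodness-of-fit tests for stationary marked Gibbs point processes. *Journal of the Royal Statistical Society, Series B*, 75:247–276, 2013.

J.-F. Coeurjolly and F. Lavancier. Parametric estimation of pairwise Gibbs point processes with infinite range interaction. *Bernoulli*, 23:1299–1334, 2017.

J.-F. Coeurjolly and E. Rubak. Fast covariance estimation for innovations computed from a spatial Gibbs point process. *Scandinavian Journal of Statistics*, 40:669–684, 2013.

F. Comets and M. Janžura. A central limit theorem for conditionally centred random fields with an application to Markov fields. *Journal of Applied Probability*, 35:608–621, 1998.

J. Dedecker. A central limit theorem for stationary random fields. *Probability Theory and Related Fields*, 110:397–426, 1998.

D. Flimmel and V. Beneš. Gaussian approximation for functionals of Gibbs particle processes. *Kybernetika*, 54:765–777, 2018.

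H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, Berlin, 1988.

H.-O. Georgii and O. Häggström. Phase transition in continuum Potts models. *Communications in Mathematical Physics*, 181:507–528, 1996.

X. Guyon and H. R. Künsch. Asymptotic comparison of estimators in the Ising model. In *Lecture Notes in Statistics* 74, pages 177–198. Springer, 1992.

C. Hirsch, M. Otto and A. M. Svane. Normal and Poisson approximation for Gibbs point processes with pair potentials. arXiv:2601.18695, 2026.

J. L. Jensen and H. R. Künsch. On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. *Annals of the Institute of Statistical Mathematics*, 46:475–486, 1994.

X. X. Nguyen and H. Zessin. Ergodic theorems for spatial processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 48:133–158, 1979.

G. Peccati, J. L. Solé, M. S. Taqqu and F. Utzet. Stein's method and normal approximation of Poisson functionals. *Annals of Probability*, 38:443–478, 2010.

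D. Ruelle. Existence of a phase transition in a continuous classical system. *Physical Review Letters*, 27:1040–1041, 1971.

A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and its Applications*, 25:790–809, 1980.

G. L. Torrisi. Probability approximation of point processes with Papangelou conditional intensity. *Bernoulli*, 23:2210–2256, 2017.

# Appendices

## A Conditions for the asymptotic results

**(A1)** The process $X$ is stationary. Each $\lambda_\theta(u,x)$ is invariant under joint translation of $u$ and $x$, and depends on $x$ only through $x_{\mathcal B(\overline u,R)}$.

**(A2)** The set $\Theta$ is open and convex and contains $\theta^\star$. For every $a\ne0$,
$$P\{a^\top t(0^M,X)\ne0,\ H(0^M,X)>0\}>0.$$

**(A3)** There is a constant $c$ with $\lambda(u,x)\le c$ and $\|t(u,x)\|\le c(1+\#x_{\mathcal B(\overline u,R)})$.

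**(A4)** The cubes $W_n$ are nested, have strictly increasing volumes and exhaust $\mathbb R^d$. For binomial dummy points, $\rho|W_n|$ is an integer.

Conditions (A1), (A2) and (A4) are those of BCRW. Condition (A3) follows from their condition (iii), under which $H\le\kappa$ and $\theta_i^\star t_i\le\kappa|\theta_i^\star|$ for each $i$.

By (2.1), almost surely $\lambda(u,X\setminus u)>0$ and $\lambda(\{u,v\},X\setminus\{u,v\})>0$ for all distinct $u,v\in X$. The values of $t$ on $\{H=0\}$ thus affect none of the estimates or limiting matrices, and we set them to zero. Elsewhere $t=\nabla\log\lambda_\theta$, so $t$ is also translation invariant and of range $R$.

## B Proof of Theorem 4.1

We use the ergodic theorem in the following form (Nguyen and Zessin, 1979). Let $\xi(\cdot,x)$ be a measure on $\mathbb R^d$, measurable in $x$, such that $\xi(B+b,x+b)=\xi(B,x)$ for $b\in\mathbb G$ and $\mathrm E\,\xi(C_0,X)<\infty$. If $K_n$ are increasing bounded convex sets whose inradii tend to infinity, then
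$$|K_n|^{-1}\xi(K_n,X)\to\rho\,\mathrm E_{\mathcal I}\,\xi(C_0,X)\quad\text{almost surely and in }L^1.\tag{B.1}$$
Taking $K_n=W_n\oplus r$ and $K_n=W_n\ominus r$ shows that a boundary layer of $W_n$ of fixed width has mass $o(|W_n|)$ in both senses. Below, $C$ denotes a constant that may change from line to line.

### B.1 Two preliminary lemmas

The first lemma collects standard properties of Gibbs processes. Part (a) follows Georgii (1988, Proposition 14.9), and part (c) is a finite-energy argument. Both are immediate when $\mathcal I$ is trivial.

**Lemma B.1.** *Let $B$ be a ball.*

*(a) Every bounded $\mathcal I$-measurable $Z$ is almost surely equal to $z(X)$ for a bounded function $z$ with $\Delta_uz\equiv0$. Consequently (2.1) holds with $\mathrm E_{\mathcal I}$ in place of $\mathrm E$.*

*(b) For all $q$, $\mathrm E\exp(q\,\#X_B)\le\exp(e^qc|B|)$.*

*(c) There is $\varepsilon>0$ such that $\mathrm E_{\mathcal I}F(X_B)\ge\varepsilon\,\mathrm EF(X_B)$ almost surely, for every $F\ge0$.*

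*Proof.* (a) Let $F$ be bounded and depend only on the points in a bounded set. By (B.1), $\mathrm E_{\mathcal I}F(X)$ is the upper limit of the averages of $F(X-b)$ over $b\in\mathbb G\cap W_n$. Adding a point does not change this upper limit. Such variables $F(X)$ are dense in $L^1(\sigma(X))$, so $Z$ is an almost sure limit of variables $\mathrm E_{\mathcal I}F_j(X)$. A further upper limit and a truncation give $z$. For the last claim, apply (2.1) to $zf$.

(b) Write $\mathbf 1(\#X_B=k)$ as $1/k!$ times the number of ordered $k$-tuples of distinct points of $X_B$ whose removal empties $B$. Applying (2.1) $k$ times and summing over $k$ gives, for $F\geq 0$ and any bounded $B$,
$$\mathrm EF(X)=\mathrm E\Big[\mathbf 1(X_B=\emptyset)\sum_{k\ge0}\frac1{k!}\int_{B^k}F(X\cup y)\lambda(y,X)\,\mathrm dy\Big].\tag{B.2}$$
Now use $\lambda(y,X)\le c^k$.

(c) By (B.2), if $F\ge0$ does not depend on the points in a bounded set $A$, then
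$$\mathrm EF(X)\le e^{c|A|}\,\mathrm E[F(X)\mathbf 1(X_A=\emptyset)].\tag{B.3}$$
Let $B^+=B\oplus R$. By (B.2) and the finite range,
$$\mathrm E[F(X_B)\mathbf 1(X_{B^+\setminus B}=\emptyset)]=\zeta\,\mathrm E\mathbf 1(X_{B^+}=\emptyset),\qquad\zeta=\sum_{k\ge0}\frac1{k!}\int_{B^k}F(y)\lambda(y,\emptyset)\,\mathrm dy.$$
By (a), both displays also hold for $\mathrm E_{\mathcal I}$, with the same constant $\zeta$. Taking $A=B^+\setminus B$ in (B.3) gives $\mathrm EF(X_B)\le e^{c|B^+|}\zeta$. The conditional form of (B.3), for $A=B^+$ and the constant function $1$, gives $\mathrm E_{\mathcal I}F(X_B)\ge e^{-c|B^+|}\zeta$. □

Call $f(u,x)$ *tame* if it is translation invariant and, for some $C$,
$$|f(u,x)|\le C\exp(C\,\#x_{\mathcal B(\overline u,C)}).$$
A *kernel* is a translation invariant function $h(u,v,x)$ that vanishes when $\|\overline u-\overline v\|$ exceeds some constant. It is tame if it obeys the same bound. Sums and products of tame functions are tame, and so are the entries of $t$, $\lambda$, $\pi_\theta$, $w_\theta$ and $g_\theta$. By Lemma B.1(b), a tame function evaluated at $X$ has moments of all orders, bounded uniformly in $u$ and $v$.

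**Lemma B.2.** *Let $f$ be tame and let $h$ be a tame kernel. Almost surely,*
$$\frac1{|W_n|}\int_{W_n}f(u,X)\,\mathrm du\to\langle f\rangle,\qquad\frac1{|W_n|}\int_{W_n}\int_{W_n}h(u,v,X)\,\mathrm du\,\mathrm dv\to\langle h\rangle_2,\tag{B.4}$$
$$\frac1{|W_n|}\sum_{u\in X_{W_n}}f(u,X\setminus u)\to\langle\lambda f\rangle,\qquad\frac1{|W_n|}\sum_{u\ne v\in X_{W_n}}h(u,v,X\setminus\{u,v\})\to\langle\lambda\{u,v\}h\rangle_2,\tag{B.5}$$
$$\frac1{|W_n|}\sum_{u\in D_n}f(u,X)\to\rho\langle f\rangle,\qquad\frac1{|W_n|}\sum_{k:\,C_k\cap W_n\ne\emptyset}h(U_k,U_k',X)\to\rho\,\mathrm E_{\mathcal I}h(U_0,U_0',X),\tag{B.6}$$
*where the last limit concerns the stratified case. In (B.5) it suffices that $h$ is a kernel with $\lambda\{u,v\}h$ tame.*

*Proof.* We may assume $f,h\ge0$. In the double integral and the double sum, dropping the restriction on $v$ affects only those $u$ in a boundary layer. Then (B.4) and (B.5) are instances of (B.1). The limits in (B.5) are evaluated by applying (2.1) for $\mathrm E_{\mathcal I}$ once or twice.

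For (B.6), split $D_n$ into independent pieces: its single points in the binomial case, and its intersections with the cells that meet $W_n$ otherwise. Each piece has at most one point, or a Poisson number of points with mean at most one. Hence either sum in (B.6) has the form
$$\sum_jY_{nj},\quad\text{with }O(|W_n|)\text{ terms, independent given }X,\text{ and }\sup_{n,j}\mathrm EY_{nj}^4<\infty.\tag{B.7}$$
Its conditional mean given $X$, divided by $|W_n|$, has the stated limit by (B.1). Put $Y_{nj}^\circ=Y_{nj}-\mathrm E[Y_{nj}\mid X]$. In the expansion of $\mathrm E(\sum_jY_{nj}^\circ)^4$, every term in which some index occurs exactly once vanishes. Therefore
$$\mathrm E\Big(|W_n|^{-1}\sum_jY^\circ_{nj}\Big)^4\le C|W_n|^{-2}.$$

Group the indices $n$ by the integer part of $\rho|W_n|$. By the Borel-Cantelli lemma, (B.6) holds along the first and last members of the groups. In the binomial case these are all the indices. In the other cases the sums increase with $n$, and the ratio of the volumes within a group tends to one, so the whole sequence converges. □

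### B.2 Consistency of the estimate

Apply Lemma B.1(c), with a ball containing $C_0\oplus R$, to the function $x\mapsto\int_{C_0}\{\pi(a^\top t)^2\}(u,x)\,\mathrm du$ for rational $a$. This gives $S\ge\varepsilon\overline S$ almost surely, and $\overline S$ is positive-definite by (A2).

By (3.1), (3.2) and Lemma B.2, almost surely
$$\frac{s_n(\theta^\star)}{|W_n|}\to\langle\lambda w\rangle-\langle g\rangle=0,\qquad J_n(\theta^\star)\to\langle(\lambda+\rho)\pi(1-\pi)tt^\top\rangle=S.$$
Moreover $\|J_n(\theta)-J_n(\theta^\star)\|\le L_n\|\theta-\theta^\star\|$, where
$$L_n=|W_n|^{-1}\sum_{u\in X_{W_n}\cup D_n}\|t(u,X\setminus u)\|^3$$
has a finite limit almost surely.

Fix an outcome for which these statements hold, and let $\nu>0$ be the least eigenvalue of $S$. For each small $r>0$ and all large $n$, we have $J_n(\theta)\ge(\nu/2)I_p$ on the ball $\|\theta-\theta^\star\|\le r$. On its boundary,
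$$\frac{\mathsf{LRL}_n(\theta)-\mathsf{LRL}_n(\theta^\star)}{|W_n|}\le r\,\frac{\|s_n(\theta^\star)\|}{|W_n|}-\frac{\nu r^2}4,$$
which is eventually negative. By concavity the maximum over $\Theta$ is attained, and only inside the ball, where the function is strictly concave. This proves (i).

Since $s_n(\widehat\theta)=0$, we also have, almost surely for large $n$,
$$|W_n|^{1/2}(\widehat\theta-\theta^\star)=\widetilde J_n^{-1}\,\frac{s_n(\theta^\star)}{|W_n|^{1/2}},\qquad\widetilde J_n=\int_0^1J_n\big(\theta^\star+s(\widehat\theta-\theta^\star)\big)\,\mathrm ds\to S.\tag{B.8}$$

### B.3 Asymptotic normality of the score

Fix $a\in\mathbb R^p$, put $f=a^\top w$, and define
$$I_n(x)=\sum_{v\in x_{W_n}}f(v,x\setminus v)-\int_{W_n}(\lambda f)(v,x)\,\mathrm dv.$$
Then $|W_n|^{-1/2}a^\top s_n(\theta^\star)=T_n+T_n'$, where
$$T_n=\frac{I_n(X)}{|W_n|^{1/2}},\qquad T_n'=\frac1{|W_n|^{1/2}}\Big(\int_{W_n}(\lambda f)(u,X)\,\mathrm du-\frac1\rho\sum_{u\in D_n}(\lambda f)(u,X)\Big).$$
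Throughout, $Z$ is an arbitrary complex $\mathcal I$-measurable variable with $|Z|\le1$.

**Step 1. The data term.** For $\overline u\in W_n$,
$$\Delta_uI_n(x)=f(u,x)+\sum_{v\in x_{W_n}}\Delta_uf(v,x\setminus v)-\int_{W_n}\Delta_u(\lambda f)(v,x)\,\mathrm dv.\tag{B.9}$$
Let $\delta(u,x)$ be the same expression with $\mathbb R^d$ in place of $W_n$. Only points $v$ within distance $R$ of $u$ contribute. Hence both expressions are bounded by $C(1+\#x_{\mathcal B(\overline u,2R)})^2$, and they agree when $\overline u\in W_n\ominus R$. By (B.1),
$$\gamma_n:=\frac1{|W_n|}\int_{W_n}(\lambda f)(u,X)\,\Delta_uI_n(X)\,\mathrm du\ \to\ \gamma:=\langle\lambda f\delta\rangle\quad\text{in }L^1.$$

Applying (2.1) to $\mathbf 1(\overline u\in W_n)f(u,x)F(x\cup u)$ gives the integration by parts formula
$$\mathrm E[I_n(X)F(X)]=\mathrm E\int_{W_n}(\lambda f)(u,X)\,\Delta_uF(X)\,\mathrm du.$$
Take $F=z\,\varphi(|W_n|^{-1/2}I_n)$, where $z$ represents $Z$ as in Lemma B.1(a) and $|\varphi'|,|\varphi''|\le1$. All terms are integrable by Lemma B.1(b). Since $\Delta_uz=0$, Taylor's formula yields
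$$\big|\mathrm E\big[Z\{T_n\varphi(T_n)-\gamma\varphi'(T_n)\}\big]\big|\le\eta_n,\tag{B.10}$$
where
$$\eta_n=\mathrm E|\gamma_n-\gamma|+\frac1{2|W_n|^{3/2}}\,\mathrm E\int_{W_n}|\lambda f|(u,X)\,\{\Delta_uI_n(X)\}^2\,\mathrm du.$$
The second term is $O(|W_n|^{-1/2})$, so $\eta_n\to0$. Note that $\eta_n$ depends on neither $Z$ nor $\varphi$.

The choice $\varphi(y)=y$, $Z=\mathbf 1(\gamma<0)$ gives $\mathrm E\max(-\gamma,0)\le\eta_n$. Thus $\gamma\ge0$ almost surely. Next let $\varphi_s(y)=e^{isy}$. Differentiating $\exp\{isT_n-(1-s^2)\gamma/2\}$ in $s$ shows that
$$e^{iT_n}-e^{-\gamma/2}=i\int_0^1e^{-(1-s^2)\gamma/2}\{T_n\varphi_s(T_n)-\gamma\varphi_s'(T_n)\}\,\mathrm ds.$$
For each $s$, apply (B.10) with $Ze^{-(1-s^2)\gamma/2}$ in place of $Z$. This gives
$$\big|\mathrm E[Ze^{iT_n}]-\mathrm E[Ze^{-\gamma/2}]\big|\le\eta_n\to0.\tag{B.11}$$

**Step 2. The variance of the data term.** Insert the three terms of $\delta$ into $\gamma=\langle\lambda f\delta\rangle$, and apply (2.1) for $\mathrm E_{\mathcal I}$ to the sum over $v$:
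$$\begin{aligned}
\gamma=\langle\lambda f^2\rangle&+\big\langle\lambda\{u,v\}\,\{f(u)+\Delta_vf(u)\}\,\Delta_uf(v)\big\rangle_2\\
&-\big\langle\lambda\{u,v\}\,f(u)\{f(v)+\Delta_uf(v)\}-\lambda(u)\lambda(v)f(u)f(v)\big\rangle_2.
\end{aligned}$$
The two terms containing $f(u)\Delta_uf(v)$ cancel, and what remains is
$$\gamma=a^\top(A_1+A_2+A_3)a=a^\top G_1a.$$

**Step 3. The dummy term.** We have $T_n'=-|W_n|^{-1/2}\sum_jY_{nj}^\circ$, where the $Y_{nj}$ are those of (B.7) for the tame function $\lambda f/\rho=a^\top g/\rho$. Write $m_n$ for the average over $W_n\times\mathbb M$. The conditional variance $V_n=\operatorname{Var}[T_n'\mid X]$ is
$$V_n=\frac1\rho\begin{cases}m_n\{(a^\top g)^2\}&\text{(Poisson)},\\ m_n\{(a^\top g)^2\}-\{m_n(a^\top g)\}^2&\text{(binomial)},\\ (\rho|W_n|)^{-1}\sum_k\operatorname{Var}[a^\top g(U_k,X)\mathbf 1(\overline U_k\in W_n)\mid X]&\text{(stratified)}.\end{cases}$$
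In each case $V_n\to a^\top G_2a$ almost surely by (B.1). In the last case, the cells cut by the boundary are controlled by the integral of $(a^\top g)^2$ over a boundary layer.

The rest is Lyapunov's argument. A centred variable $Y$ with variance $\sigma^2$ satisfies $|\mathrm Ee^{iY}-e^{-\sigma^2/2}|\le\mathrm E|Y|^3$, by second order expansion of the two characteristic functions. Multiplying over the conditionally independent terms gives
$$\mathrm E\big|\mathrm E[e^{iT_n'}\mid X]-e^{-V_n/2}\big|\le|W_n|^{-3/2}\sum_j\mathrm E|Y_{nj}^\circ|^3=O(|W_n|^{-1/2}).$$
Hence $\mathrm E[Ze^{i(T_n+T_n')}]=\mathrm E[Ze^{-a^\top G_2a/2}e^{iT_n}]+o(1)$. Applying (B.11) with $Ze^{-a^\top G_2a/2}$ in place of $Z$, we conclude that
$$\mathrm E\big[Z\exp\{i|W_n|^{-1/2}a^\top s_n(\theta^\star)\}\big]\to\mathrm E\big[Z\exp\{-a^\top(G_1+G_2)a/2\}\big].\tag{B.12}$$

### B.4 Consistency of the covariance estimates

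First evaluate the estimates at $\theta^\star$. For tame $f$, Lemma B.2 gives
$$[f]_n\to\Big\langle\frac{\lambda f}{\lambda+\rho}\Big\rangle+\Big\langle\frac{\rho f}{\lambda+\rho}\Big\rangle=\langle f\rangle.$$
This settles $\widehat S$, $\widehat A_1$, and $\widehat G_2$ in the Poisson and binomial cases. In the stratified case, apply (B.6) to $\{g(u)-g(v)\}\{g(u)-g(v)\}^\top$, cut off at distances greater than the diameter of $C_0$. The limit is the required one because
$$\mathrm E[d_0d_0^\top\mid X]=2\operatorname{Var}[g(U_0,X)\mid X].$$
The kernels $h_0,h_2,h_3$ vanish at distances greater than $R$, and $h_0$, $\lambda\{u,v\}h_2$ and $h_3$ are tame. By (B.4) and (B.5),
$$\widehat A_0\to A_0,\qquad\widehat A_2\to\langle\lambda\{u,v\}h_2\rangle_2=A_2-A_0,\qquad\widehat A_3\to A_3.$$

It remains to replace $\theta^\star$ by $\widehat\theta$. Each average in Lemma B.2 is linear and monotone in its integrand. Suppose that, for $\|\theta-\theta^\star\|\le1$, the gradient of the integrand is dominated by a single function to which the lemma applies. Then the replacement changes the average by $O(\|\widehat\theta-\theta^\star\|)$ almost surely, and this tends to zero.

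Every integrand other than $h_2$ is a polynomial in values of $t$ and $\pi_\theta$, possibly multiplied by an indicator that does not depend on $\theta$. For these, the domination follows from $\|\nabla\pi_\theta\|\le\|t\|$. The kernel $h_2$ also contains, on $\{\lambda\{u,v\}>0\}$, the ratio
$$\frac{\lambda_\theta(u)\lambda_\theta(v)}{\lambda_\theta\{u,v\}}=\frac{\lambda(u)\lambda(v)}{\lambda\{u,v\}}\exp\{-(\theta-\theta^\star)^\top\Delta_vt(u)\}.$$
After multiplication by $\lambda\{u,v\}$, this ratio and its gradient are bounded by $c^2\exp(2\|\Delta_vt(u)\|)$. By (A3) this is a tame bound, which is what (B.5) requires. This proves (iii).

### B.5 Conclusion

Put $G=G_1+G_2$. The matrix $G_1$ is symmetric, being the limit of the symmetric matrices $\widehat G_1$. It is positive-semidefinite by Steps 1 and 2, applied to rational $a$.

In (B.12) take $Z=e^{i\ell(S,G)}$, with $\ell$ any real linear form. Lévy's continuity theorem gives
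$$\big(|W_n|^{-1/2}s_n(\theta^\star),\,S,\,G\big)\xrightarrow{d}\big(G^{1/2}N,\,S,\,G\big).$$
By (B.8), (iii) and Slutsky's lemma,
$$\big(|W_n|^{1/2}(\widehat\theta-\theta^\star),\,\widehat\Sigma\big)\xrightarrow{d}\big(S^{-1}G^{1/2}N,\,\Sigma\big).\tag{B.13}$$
Given $X$, the vector $S^{-1}G^{1/2}N$ has law $\mathcal N(0,\Sigma)$. This proves (ii).

For (iv), Lemma B.1(c) gives $G_2\ge\varepsilon\overline G_2$ almost surely. To see this, take $a$ rational and apply the lemma to the following functions of $x$:

- in the Poisson case, $\mathrm E\{a^\top g(U_0,x)\}^2$;
- in the binomial case, $\mathrm E\{a^\top g(U_0,x)-b\}^2$, and then take the infimum over rational $b$;
- in the stratified case, $\operatorname{Var}\{a^\top g(U_0,x)\}$.

If $\overline G_2$ is positive-definite, it follows that $\Sigma$ is positive-definite almost surely. By (B.13) and the continuous mapping theorem, the studentized estimate then converges in distribution to $\Sigma^{-1/2}S^{-1}G^{1/2}N$. This vector is standard normal given $X$, and hence unconditionally. □

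## C Two counterexamples to the unamended statement

These examples are not used in the proof. Both satisfy the assumptions of BCRW, with $d=2$, $p=1$, $R>0$ and Poisson dummy points. Write $\beta=e^{\theta^\star}$ and $q=\rho/(\beta+\rho)$.

**Example C.1** (A limit that is not Gaussian). Let $\mathbb M=\{1,2\}$ with uniform $\mu$, and let $t=\mathbf 1(m=1)$. Let $H(u,x)$ be $\beta^{\mathbf 1(m=2)}$ if $x$ has no point of the other type within distance $R$ of $u$, and zero otherwise. At $\theta^\star$ this is the symmetric Widom-Rowlinson model. For large $\beta$ it has two stationary Gibbs laws with different intensities of type 1 points (Ruelle, 1971; Georgii and Häggström, 1996). Let $X$ follow their equal mixture.

By (B.5), $\alpha=\langle\lambda\mathbf 1(m=1)\rangle$ is the limiting empirical intensity of type 1, so it is not constant. Points of type 1 do not interact with each other, whence $A_0=A_2=A_3=0$. Therefore
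$$S=q\alpha,\qquad G_1=q^2\alpha,\qquad G_2=q^2\beta\alpha/\rho,\qquad\Sigma=1/(q\alpha).$$
The limit in Theorem 4.1(ii) has characteristic function $s\mapsto\mathrm E\exp(-s^2\Sigma/2)$. Since $\Sigma$ is not constant, uniqueness of Laplace transforms shows that this law is not Gaussian.

**Example C.2** (An inconsistent covariance estimate). Consider the unmarked hard-core process, with $t=1$ and $H(u,x)=\mathbf 1(x_{\mathcal B(u,R)}=\emptyset)$. No two points of $X$ are within distance $R$, so $\widehat A_2=\widehat A_3=0$. The original estimate of $G_1$ therefore converges to $A_1$.

On the other hand, $\lambda\{u,v\}=0$ whenever $\|u-v\|\le R$. Hence $A_3=0$ and, by the conditional form of (B.3),
$$G_1-A_1=A_0\ge(q\beta)^2\,|\mathcal B(0,R)|\,\big\langle\mathbf 1(x_{\mathcal B(u,2R)}=\emptyset)\big\rangle\ge(q\beta)^2\,|\mathcal B(0,R)|\,e^{-c|\mathcal B(0,2R)|}>0.$$
Without $\widehat A_0$ the variance is underestimated, and the asymptotic coverage of the resulting confidence intervals is below the nominal level.
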